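# Posterior Coreset Probing for Model-Based Reinforcement Learning with Mixture Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling attains $\sqrt K$ regret over $K$ episodes when the next state is Gaussian with a mean linear in $d$ features. We study the case where the next state follows a mixture of $k$ such Gaussians and the active component is hidden. We show that (i) posterior sampling, and every other method that executes an optimal policy of some model, can have linear regret for exponentially many episodes. When the agent can probe a symmetric convex feature set, (ii) a posterior coreset of probes restores sublinear regret, with polynomial dependence on all dimensions and on $k$. No separation between components is needed, and without probes no such guarantee is possible. For every fixed state dimension, (iii) the best regret rate with a polynomial constant is $K^{2/3}$, up to logarithms. The upper bounds rest on a stability result for characteristic functions: every mixing distribution has $\tilde O(k^2d)$ frequencies that certify, up to a polynomial factor, its noise-weighted uniform distance to every $k$-atomic distribution. The lower bounds rest on polynomially many affine forms whose multiset of values is the same at all vertices of the cube but one.

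## 1 Introduction

Model-based reinforcement learning (MBRL) estimates the transition law of a Markov decision process (MDP) and plans in the estimate. Its guarantees are cleanest when that law is unimodal, but many systems have several modes. A contact sticks or slips, an actuator responds or fails, and the agent sees the outcome without the cause. We study the cost of such hidden modes in terms of regret.

On the frequentist side, $\sqrt K$ regret is known for feature-linear Gaussian dynamics (Kakade et al. 2020) and for exponential families (Chowdhury, Gopalan, and Maillard 2021; Li et al. 2022). General frameworks express regret through a complexity measure that must be bounded class by class (Foster et al. 2021; Agarwal and Zhang 2022). Work on switching systems typically assumes that the mode is observed (Sattar et al. 2021) or fixed along a trajectory (Kwon et al. 2021; Bakshi et al. 2023). Parameter recovery for mixed linear regression uses separation or discreteness (Krishnamurthy et al. 2019; Chen, Li, and Song 2020). To our knowledge, no earlier result decides whether regret can be polynomial in $d$ and $k$ when the mode is hidden and redrawn at every step.

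On the Bayesian side, the standard method is posterior sampling for RL (PSRL; Osband, Russo, and Van Roy 2013). Fan and Ming (2021) analyze it for Gaussian transitions. Recent analyses cover Gaussian process priors (Flynn et al. 2026) and linear mixture MDPs, whose components are known (Goo and Hong 2026).

Chakraborty et al. (2023) set the goal of extending the Gaussian guarantee to mixture transitions while keeping only a coreset of the data. They thin the data with a kernelized Stein discrepancy, and state a regret bound $\tilde O(dH^{1+\alpha/2}T^{1-\alpha/2})$ for $\alpha\in(0,1]$, where $H$ is the horizon and $T=KH$. Their goal leads to the following question.

*Can transitions with $k$ hidden modes be learned with regret polynomial in $d$ and $k$, from a sublinear dictionary, and at what rate?*

The answer depends on where the agent can experiment. We construct a mixture whose parameters are invisible from all but one vertex of the action cube. An agent confined to the vertices must search them one by one. Interior actions change this, because characteristic functions are positive definite: agreement on a suitable small set propagates through a whole convex body. We therefore use the posterior coreset to select *experiments*, and call the method Coreset-Probing RL (CPRL). Our contributions, summarized in Table 1, are to:

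▷ prove that hidden modes make exploration exponentially hard for every algorithm on non-convex action sets, and for PSRL and optimism even on convex ones;

▷ show that convex probing gives sublinear regret with polynomial dependence on $d$, $k$, $H$ and the state dimension $m$, with no separation or minimum weight, and with only logarithmic dependence on the signal-to-noise ratio;

▷ identify $2/3$ as the optimal exponent of $K$ among polynomial bounds, for every fixed $m$;

▷ prove a dimension-free comparison between total variation and a kernel discrepancy for Gaussian mixtures, with constants polynomial in $k$.

The lower bounds imply that the bound stated by Chakraborty et al. cannot hold for mixtures with polynomial constants. We use none of their lemmas.

| Setting | Refs | Bayes regret | Dictionary size |
|---|---|---|---|
| Gaussian | Fan and Ming (2021) | $\tilde O(dH^{3/2}\sqrt T)$ | $T$ |
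| Mixture: no probes, or PSRL | Theorem 5.1(a,b) | $\Omega(K/k)$ for $K\le 2^{d-2}$ | any |
| Mixture: any algorithm | Theorem 5.1(c) | $\Omega(K^{2/3}/k^{3/2})$ for $K\le 2^{d-1}$ | any |
| Mixture: fixed $m$ | Theorem 4.4(a) | $\tilde O(H^{5/3}(dk)^{10/3}K^{2/3})$ | $\mathrm{poly}\cdot K^{2/3}$ |
| Mixture: any $m$ | Theorem 4.4(b) | $\mathrm{poly}\cdot K^{1-c}$ | $\lceil\sqrt K\rceil$ |

*Table 1: Bayes regret and number of stored transitions. Here $c>0$ is an absolute constant, and the lower bounds use $k=\tilde O(d^4)$.*

## 2 Problem Formulation

We consider an episodic MDP with states in $\mathbb R^m$, action set $\mathcal A$ and horizon $H$. The initial distribution and the rewards $r_h(s,a,s')\in[0,1]$ are known. Transitions follow
$$s_{h+1}=\psi(s_h,a_h)+W_h\,\phi(s_h,a_h)+g_h,\qquad W_h\sim G^*,\quad g_h\sim N(0,I_m),\tag{1}$$
where $W_h$ and $g_h$ are unobserved and drawn independently at each step. The drift $\psi$ and the feature map $\phi$ are known. Features lie in the unit ball $\mathcal Z$ of an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, and $|\cdot|$ denotes the Euclidean norm.

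For $B\ge1$, let $\mathcal W=\{W:|Wz|\le B\text{ for all }z\in\mathcal Z\}$. The unknown mixing distribution $G^*$ belongs to the set $\mathcal G_k$ of probability measures on $\mathcal W$ with at most $k$ atoms. For any probability measure $G$ on $\mathcal W$, let $p_z^G$ be the density of $Wz+g$ with $W\sim G$, and put
$$\mathsf T_z(G,G')=\|p_z^G-p_z^{G'}\|_{L^1}.$$

**Bayes Regret and Probing:** Let $V^G(\pi)$ be the expected return of a policy $\pi$ in model $G$, and let $\pi_G$ be an optimal Markov policy. As usual, we assume that $\pi_G$ exists and is measurably selected. Given a prior on $\mathcal G_k$, the Bayes regret of the policies $\pi_1,\dots,\pi_K$ is
$$\mathrm{BR}_K=\mathbb E\sum_{i=1}^K\big(V^{G^*}(\pi_{G^*})-V^{G^*}(\pi_i)\big).$$

Our upper bounds use one structural condition.

**Assumption 2.1 (Probing).** For every initial state $s_1$ and every $z\in\mathcal Z$, the agent can select an action with $\phi(s_1,a)=z$.

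An episode that begins with this action is a *probe at $z$*. It yields a sample from $p_z^{G^*}$ and costs at most $H$ in regret. The assumption holds when $\phi(s,a)=a$ and $\mathcal A$ is a centered box or ball, as for an actuator with hidden modes. A simulator that accepts any $z\in\mathcal Z$ serves the same purpose. The Gaussian case needs no such condition, but Theorem 5.1(a) shows that it cannot be dropped for mixtures.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

## 3 Proposed Approach

### Posterior Coreset Construction via Maximum Volume

Let $\Pi$ be the current posterior and $\bar G=\int G\,d\Pi(G)$ its mean. The posterior predictive density at $z$ is $p_z^{\bar G}$. It is again a mixture, possibly with infinitely many components. We seek a few features such that any $G\in\mathcal G_k$ that is close to $\bar G$ there is close to it everywhere.

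Fix $\omega\in\mathbb R^m$, and for $\alpha\in\mathbb R^d$ define
$$e_\alpha(W)=\exp(i\,\omega^\top W\alpha).$$
The inner product of $e_\alpha$ and $e_\beta$ in $L^2(G)$ is $\int e_{\alpha-\beta}\,dG$, which a probe in the direction $\alpha-\beta$ measures. Since $L^2(G)$ has dimension at most $k$, a few anchor exponentials span all the others. Probes can test how a small shift acts on the anchors. Multiplication by $e_\eta$ is an isometry, so errors accumulate only additively along a sequence of shifts.

This plan draws on flat extensions of moment matrices (Curto and Fialkow 1996) and on query learning of low-rank sequence models (Beimel et al. 2000; Liu and Moitra 2025). The choice of anchors follows the maximum-volume principle (Goreinov and Tyrtyshnikov 2001; Awerbuch and Kleinberg 2008). In one dimension, Chen et al. (2016) interpolate sparse exponential sums without separation. The new point is a linear error bound, with polynomial constants, on any symmetric convex body.

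**Shifts and paths.** Let $n\ge2$ be the dictionary budget, and set
$$\rho=\max\{8,2\sqrt{\log n}\},\quad J=\lceil\log_2(Be^{\rho^2})\rceil,\quad \tau=\frac1{d\rho},\quad L=\lceil2d^2\rho^2\rceil+dJ+1.$$
By Auerbach's lemma there is a basis $b_1,\dots,b_d$ with $\|b_i\|=1$ in which every coordinate of $\alpha$ has modulus at most $\|\alpha\|$. Define
$$\mathcal E=\{0\}\cup\{\pm2^{-j}\tau b_i:1\le i\le d,\ 0\le j\le J\},$$
and let $\Gamma$ be the lattice generated by $\mathcal E$. Every point of $\mathbb R^d$ is within $2^{-J}$ of $\Gamma$.

Every $\alpha\in\Gamma$ with $\|\alpha\|\le2\rho$ has a *canonical path* $0=\alpha_1,\dots,\alpha_L=\alpha$. Its steps lie in $\mathcal E$, and it stays within $1/\rho$ of the segment $[0,\alpha]$ (Appendix A).

**Anchors.** Given a pool $\mathcal P\subseteq\Gamma$ and a weight function $w\ge1$, regard $u_\alpha=e_\alpha/w(\alpha)$ as a vector in $L^2(\bar G)$. Let
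$$q=\min\{k+1,\ \dim\operatorname{span}\{u_\alpha:\alpha\in\mathcal P\}\}.$$
The volume of a family of vectors is the square root of its Gram determinant. *Anchors* are points $\xi_1,\dots,\xi_q\in\mathcal P$ whose vectors have at least half the supremum of the volumes of $q$ pool vectors.

Finally, for a finite list $\mathcal P$, let $\Xi(\mathcal P)$ be the list of all points $\pm\alpha\pm\alpha'+\eta$ with $\alpha,\alpha'\in\mathcal P\cup\{0\}$ and $\eta\in\mathcal E$. Repetitions are kept.

> **Algorithm 1: Coreset-Probing RL (CPRL)**
>
> Split the $K$ episodes into $n$ nonempty blocks of length at most $\lceil K/n\rceil$. Start with an empty dictionary $\mathcal D_1$. For $t=1,\dots,n$:
> 1. Form the posterior $\Pi_t$ given $\mathcal D_t$, and its mean $\bar G_t$.
> 2. Build a coreset $\mathcal C_t$ by Algorithm 2.
> 3. In the first episode of the block, probe at a uniformly random $z_t\in\mathcal C_t$. Append that transition to obtain $\mathcal D_{t+1}$.
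> 4. Draw $G_t\sim\Pi_t$ and run $\pi_{G_t}$ for the rest of the block. Discard these transitions.

> **Algorithm 2: Posterior Coreset**
>
> *Rule V (volume).* Draw $\omega$ uniformly from the unit sphere of $\mathbb R^m$. Choose anchors for the pool $\Gamma$ and the weight $w(\alpha)=\exp(\min\{\|\alpha\|,\rho\}^2)$. Return the points $\xi/\|\xi\|$ for $\xi\in\Xi(\xi_1,\dots,\xi_q)$, with $0/0=0$.
>
> *Rule S (sampling).* Draw $G\sim\Pi$ and simulate $\pi_G$ in $G$. Let $Z$ be the feature at a uniformly random step. Round $Z/4$ to $\Gamma$ and take a uniformly random vertex of its canonical path. Repeat independently $N=\lceil n^{c_0/8}\rceil$ times to form a pool $\mathcal P$, where $c_0$ is the constant of Lemma 4.2. Return $\Xi(\mathcal P)$.

Rule V returns $\tilde O(k^2d)$ points. Since $\Gamma$ is countable, its anchors can be chosen measurably. The points of Rule S lie in $\mathcal Z$, because their norm is at most $2(\frac14+2^{-J}+\frac18)+\frac18\le1$.

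## 4 Bayesian Regret Analysis

Each probe is chosen from earlier probes and independent randomness, and is stored whatever its outcome. Hence $\Pi_t$ is the exact conditional law of $G^*$ given $\mathcal D_t$. In particular, $G_t$ and $G^*$ are conditionally independent and identically distributed.

Let $\delta_t$ be the expected regret of one sampling episode in block $t$. The posterior sampling identity and the simulation lemma (Osband, Russo, and Van Roy 2013) give
$$\delta_t=\mathbb E\big[V^{G_t}(\pi_{G_t})-V^{G^*}(\pi_{G_t})\big]\le\frac{H^2}{2}\,\mathbb E\,\mathsf T_{Z_t}(G_t,G^*).\tag{2}$$
Here $Z_t$ is the feature at a uniformly random step of $\pi_{G_t}$ run in $G_t$. Summing over blocks,
$$\mathrm{BR}_K\le nH+\frac Kn\sum_{t=1}^n\delta_t.\tag{3}$$
The first lemma bounds the model error at every feature by the error on the coreset.

**Lemma 4.1 (Lipschitz in the coreset discrepancy).** *Fix $m$. Let $\bar G$ be any probability measure on $\mathcal W$, and let $\hat z$ be a uniformly random point of the coreset of Rule V. For every $G\in\mathcal G_k$,*
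$$\sup_{z\in\mathcal Z}\mathsf T_z(G,\bar G)^2\le\tilde O(d^9k^9)\,\big(\mathbb E\,\mathsf T_{\hat z}(G,\bar G)^2+n^{-2}\big).$$
*The dependence on $m$ is a factor $(C\rho^2)^m$.*

The proof is in Appendix B. For large $m$ we pass through the kernel discrepancy
$$\mathsf M_z(G,G')^2=\mathbb E_{\omega\sim N(0,I_m)}\Big|\int e^{i\omega^\top Wz}\,d(G-G')(W)\Big|^2.$$
This is the squared Gaussian-kernel maximum mean discrepancy between the two laws of $Wz$.

**Lemma 4.2 (Kernel discrepancy and total variation).** *There is an absolute constant $c_0\in(0,1]$ such that, for all $m$, $B$, $z\in\mathcal Z$ and $G,G'\in\mathcal G_k$,*
$$\mathsf T_z(G,G')\le Ck^C\,\mathsf M_{z/4}(G,G')^{2c_0},\qquad \mathsf M_z(G,G')^2\le Ck^C\,\mathsf T_z(G,G')^{c_0}.$$

The proof is in Appendix C. Doss et al. (2023) give a linear comparison between Hellinger distance and moment tensors, with constants that depend on $k$ and on a bound on the means. Lemma 4.2 accepts a Hölder exponent in exchange for constants polynomial in $k$ and independent of that bound.

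**Lemma 4.3 (Coreset bound in any state dimension).** *Let $G,G'$ be independent draws from $\Pi$, and generate $Z$ from $G$ as in Rule S. Let $\hat z$ be a uniformly random point of an independent coreset built by Rule S, and put $\iota=\mathbb E\,\mathsf T_{\hat z}(G,\bar G)^2$. Then*
$$\mathbb E\,\mathsf T_Z(G,G')\le\tilde O\big((dk)^C\big)\,\big(N\iota^{c_0/4}+1/N\big)^{c_0}.$$

The proof is in Appendix D. We combine these lemmas with a bound on the information in $n$ probes.

**Theorem 4.4 (Regret and dictionary size trade-off).** *Let Assumption 2.1 hold. For every prior on $\mathcal G_k$ and every $2\le n\le K$, CPRL stores $n$ transitions and satisfies the following.*

*(a) For fixed $m$, Rule V gives*
$$\mathrm{BR}_K\le nH+\tilde O\big(d^5k^5H^2K/\sqrt n\big).$$
*The best choice of $n$ gives $\mathrm{BR}_K=\tilde O\big(H^{5/3}(dk)^{10/3}K^{2/3}\big)$.*

*(b) For arbitrary $m$, Rule S gives*
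$$\mathrm{BR}_K\le nH+\tilde O\big((dkm)^CH^2K\,n^{-c_0^2/8}\big).$$

The proof is in Appendix E.

**Remark 1 (Trade-off between regret and dictionary size):** For fixed $m$ and $\alpha\le2/3$, a dictionary of size $K^\alpha$ gives regret $\mathrm{poly}\cdot K^{1-\alpha/2}$. This is the regret exponent sought by Chakraborty et al., with a smaller dictionary than their $T^{(1+\alpha)/2}$. Theorem 5.1(c) shows that the curve stops at $\alpha=2/3$, whatever the dictionary size.

**Remark 2 (Frequentist regret):** Part (a) also holds for every fixed $G^*$, if the algorithm uses the uniform prior on the net of Appendix E and runs $\pi_{\bar G_t}$ in step 4.

## 5 Lower Bounds

The hard instances come from the following combinatorial fact.

**Lemma 5.0 (A hidden vertex).** *For every $p\ge2$ there are $O(p^4\log^2p)$ affine forms on $\{0,1\}^p$ whose multiset of values is the same at every $x\ne\mathbf 1$ and is different at $x=\mathbf 1$. Each form has integer coefficients whose absolute values sum to $O(p^2\log^2p)$.*

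We use these forms as the means of an equally weighted mixture. The observation law is then exactly the same at every wrong vertex.

**Theorem 5.1 (The price of hidden modes).** *Let $d\ge3$, $m=H=1$, $\psi=0$, $\phi(s,a)=a$ and $\mathcal Z=[-1,1]^d$. There are $k=\tilde O(d^4)$, $B=\tilde O(d^2)$ and a reward function with the following properties.*

*(a) Let $\mathcal A=\{1\}\times\{\pm1\}^{d-1}$. For some prior, every algorithm has $\mathrm{BR}_K\ge K/(12k)$ for all $K\le2^{d-2}$.*

*(b) Let $\mathcal A=\mathcal Z$, so that Assumption 2.1 holds. The same bound holds for every algorithm that, in each episode, executes an optimal policy of some transition model.*

*(c) Let $\mathcal A=\mathcal Z$. For each $K\le2^{d-1}$, there is a prior under which every algorithm has $\mathrm{BR}_K\ge cK^{2/3}/k^{3/2}$.*

Both results are proved in Appendix F. Part (b) covers optimism, certainty equivalence, and PSRL with any thinning of its data. In part (c), taking $K=2^{d-1}$ rules out every bound of the form $\mathrm{poly}(d,k,B,H)\,K^{2/3-\delta}$ with $\delta>0$. Adding pure-noise state coordinates extends the theorem to every $m$.

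The need for informative but suboptimal actions has precedents in bandits (Russo and Van Roy 2018). The exponent $2/3$ also appears in data-poor sparse linear bandits (Hao, Lattimore, and Wang 2020). Here both effects are caused by the hidden mode alone.

## 6 Conclusions

Mixture transitions are exponentially harder to explore than Gaussian ones, and convex probing removes the obstruction. For fixed state dimension, a posterior coreset of probes attains the optimal polynomial rate $K^{2/3}$.

These guarantees are statistical. They assume known features, exact posterior computation and planning, and we claim no efficient method for maximizing volume. We have not optimized the polynomial factors or $c_0$. Whether the exponent $2/3$ is attainable with polynomial dependence on $m$ remains open.

# Appendix

## A Background

**Canonical paths.** Let $\alpha\in\Gamma$ with $\|\alpha\|\le2\rho$. Follow $t\alpha$ for $t\in[0,1]$, rounding each coordinate toward zero to a multiple of $\tau$ and making simultaneous changes one at a time. This takes at most $2d\rho/\tau=2d^2\rho^2$ steps.

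Then add the remaining binary digits of each coordinate, in at most $dJ$ steps, and pad with zero steps. Each vertex differs from some $t\alpha$ by at most $\tau$ in each coordinate, hence by at most $d\tau=1/\rho$ in norm.

**Two-constants theorem.** Let $\Omega$ be an open half-plane, $S\subset\Omega$ a nondegenerate compact interval, and $x_0\in\Omega$. There is $\gamma\in(0,1]$, depending only on these three objects, with the following property. Every Banach-valued holomorphic $F$ with $\|F\|\le1$ on $\Omega$ satisfies
$$\|F(x_0)\|\le\big(\sup_S\|F\|\big)^\gamma.$$
This is the two-constants theorem for the subharmonic function $\log\|F\|$ on $\Omega\setminus S$ (Ransford 1995, Section 4.3).

## B Proof of Lemma 4.1

We first prove a propagation lemma, which Appendix D also uses.

Fix $\omega$, $\bar G$, a model $G\in\mathcal G_k$, and an even weight $w\ge1$ with $w(0)=1$. Write $\|\cdot\|_G$ for the $L^2(G)$ norm, and put
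$$\kappa=k+1,\qquad [f,f']=\int f\,\overline{f'}\,d(G-\bar G),\qquad D(\xi)=\int e_\xi\,d(G-\bar G).$$
Thus $[e_\alpha,e_\beta]=D(\alpha-\beta)$. Let $\xi_1,\dots,\xi_q$ be anchors, set $\xi_0=0$, and suppose that
$$|D(\pm\xi_l\pm\xi_{l'}+\eta)|\le\epsilon\,w(\xi_l)w(\xi_{l'})\qquad(0\le l,l'\le q,\ \eta\in\mathcal E).\tag{4}$$

Call $f$ *tested of size $a$* if, for a single $\eta\in\mathcal E$, it is a linear combination of the functions $u_{\pm\xi_l}$ and $e_\eta u_{\xi_l}$ $(0\le l\le q)$ whose coefficients have $\ell_1$ norm at most $a$. For tested functions of sizes $a,a'$ with the same $\eta$, (4) gives
$$|[f,f']|\le aa'\epsilon.\tag{5}$$
Call $f$ a *relation of size $a$* if, in addition, $\|f\|_{\bar G}\le a\sqrt\epsilon$. Every such relation satisfies
$$\|f\|_G^2=\|f\|_{\bar G}^2+[f,f]\le2a^2\epsilon.\tag{6}$$

Let $P_\alpha$ be the combination of $u_{\xi_1},\dots,u_{\xi_q}$ that is the orthogonal projection of $e_\alpha$ in $L^2(\bar G)$. Put $R_\alpha=e_\alpha-P_\alpha$. Both are functions on all of $\mathcal W$.

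Call $\alpha$ *spanned* if exchanging any anchor for $\alpha$ at most doubles the volume and, when $q\le k$, also $\|R_\alpha\|_{\bar G}=0$. Every point of the pool is spanned.

**Lemma B.1 (Propagation).** *Under (4), the following hold.*

*(i) If $\alpha$ is spanned, then $P_\alpha$ is tested of size $2\kappa w(\alpha)$, and $\|R_\alpha\|_{\bar G}\le2\kappa\sqrt\epsilon\,w(\alpha)$.*

*(ii) If $\alpha$ and $\alpha+\eta$ are spanned, with $\eta\in\mathcal E$, then $R_{\alpha+\eta}-e_\eta R_\alpha$ is a relation of size $2\kappa\,(w(\alpha)+w(\alpha+\eta))$.*

*(iii) If every vertex $\alpha_i$ of the canonical path of $\alpha$ is spanned, then $\|R_\alpha\|_G\le6\kappa L\sqrt\epsilon\,\max_iw(\alpha_i)$.*

*Proof.* (i) Write $u_\alpha=\sum_lc_lu_{\xi_l}+R_\alpha/w(\alpha)$. Let $h_l$ be the distance in $L^2(\bar G)$ from $u_{\xi_l}$ to the span of the other anchors. Exchanging $\xi_l$ for $\alpha$ multiplies the squared volume by
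$$|c_l|^2+\frac{\|R_\alpha\|_{\bar G}^2}{w(\alpha)^2h_l^2}\le4.$$
Hence $|c_l|\le2$ and $\|R_\alpha\|_{\bar G}\le2w(\alpha)\min_lh_l$.

If $q\le k$, the residual vanishes in $L^2(\bar G)$. If $q=k+1$, the anchors are linearly dependent in $L^2(G)$. So some $f=\sum_la_lu_{\xi_l}$ with $\max_l|a_l|=1$ has $\|f\|_G=0$. By (5),
$$\min_lh_l^2\le\|f\|_{\bar G}^2=-[f,f]\le\kappa^2\epsilon.$$

(ii) We have $R_{\alpha+\eta}-e_\eta R_\alpha=e_\eta P_\alpha-P_{\alpha+\eta}$. By (i), the right side is tested of the stated size. Since $|e_\eta|=1$, the left side has the required $L^2(\bar G)$ norm.

(iii) The function $R_0=u_{\xi_0}-P_0$ is a relation of size $3\kappa$. By (ii) and (6), each step of the path increases the $L^2(G)$ norm of the residual by at most $4\kappa\sqrt{2\epsilon}\max_iw(\alpha_i)$. Sum over the steps. ∎

*Proof of Lemma 4.1.* Fix the unit vector $\omega$ and the coreset $\mathcal C$ of Rule V. Every point of $\Gamma$ is spanned. The function $\log w$ is $2\rho$-Lipschitz, so a displacement of norm at most $1/\rho$ changes $w$ by at most a factor $e^2$.

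**Step 1: the probes give (4).** Let $\xi\ne0$ and $z=\xi/\|\xi\|$. The Fourier transform of $p_z^G-p_z^{\bar G}$ at $\|\xi\|\omega$ is $D(\xi)e^{-\|\xi\|^2/2}$. Therefore
$$|D(\xi)|\le e^{\|\xi\|^2/2}\,\mathsf T_z(G,\bar G).$$
Take $\xi=\pm\xi_l\pm\xi_{l'}+\eta$. If both anchors have norm at most $\rho$, then $\|\xi\|^2/2\le\|\xi_l\|^2+\|\xi_{l'}\|^2+3$. Otherwise $w(\xi_l)w(\xi_{l'})\ge e^{\rho^2}$, and we use $|D|\le2$. Since also $D(0)=0$, condition (4) holds with
$$\epsilon=e^3\max_{z\in\mathcal C}\mathsf T_z(G,\bar G)+2e^{-\rho^2}.\tag{7}$$

Let $\beta\in\Gamma$ with $\|\beta\|\le2\rho$. The weight along its canonical path is at most $e^2w(\beta)$, so Lemma B.1 gives
$$\|R_\beta\|_G+\|R_\beta\|_{\bar G}\lesssim kL\sqrt\epsilon\,w(\beta).\tag{8}$$
For any relation $f$ of size $a$, combining (5), (6), (8) and Cauchy–Schwarz gives
$$|[f,e_\beta]|\le|[f,P_\beta]|+|[f,R_\beta]|\lesssim a\,kL\,\epsilon\,w(\beta).\tag{9}$$

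**Step 2: removing the square root.** We claim that, for $\beta\in\Gamma$ with $\|\beta\|\le\rho$ and for every anchor $\xi$,
$$|[R_\beta,e_\xi]|\lesssim k^2L^2\epsilon\,w(\beta)w(\xi).\tag{10}$$
If $\|\xi\|>\rho$, this follows from $\sup|R_\beta|\le3\kappa w(\beta)$ and $\epsilon w(\xi)\ge2$.

Otherwise, translate the pair $(\beta,\xi)$ along the canonical path of $-(\beta+\xi)$. The pair ends at $(-\xi,-\beta)$. A step from $(\alpha,\alpha')$ to $(\alpha+\eta,\alpha'+\eta)$ changes $[R_\alpha,e_{\alpha'}]$ by
$$[R_{\alpha+\eta}-e_\eta R_\alpha,\ e_{\alpha'+\eta}].$$
All points involved have norm at most $2\rho$. By Lemma B.1(ii) and (9), the change is $O(k^2L\epsilon\,w(\alpha)w(\alpha'))$.

Convexity of the squared norm gives, for $t\in[0,1]$,
$$\|(1-t)\beta-t\xi\|^2+\|(1-t)\xi-t\beta\|^2\le\|\beta\|^2+\|\xi\|^2.$$
So $w(\alpha)w(\alpha')\le e^4w(\beta)w(\xi)$ along the whole path. The total change is therefore $O(k^2L^2\epsilon\,w(\beta)w(\xi))$.

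At the endpoint, $R_{-\xi}=w(\xi)u_{-\xi}-P_{-\xi}$ is a relation of size $3\kappa w(\xi)$. Applying (9) to $[R_{-\xi},e_{-\beta}]$ completes the proof of (10).

**Step 3: all frequencies.** Let $\alpha\in\Gamma$ with $\|\alpha\|\le\rho$. Expand
$$D(2\alpha)=[P_\alpha,P_{-\alpha}]+[R_\alpha,P_{-\alpha}]+[P_\alpha,R_{-\alpha}]+[R_\alpha,R_{-\alpha}].$$
Use (5) on the first term, (10) on the middle two, and (8) on the last. This gives $|D(2\alpha)|\lesssim k^3L^2\epsilon\,e^{2\|\alpha\|^2}$.

For any $\xi$ with $\|\xi\|\le\rho$, choose $\alpha\in\Gamma$ within $2^{-J}$ of $\xi/2$. The function $D$ is $2B$-Lipschitz and $B2^{-J}\le e^{-\rho^2}$. Hence
$$|D(\xi)|\,e^{-\|\xi\|^2/2}\lesssim k^3L^2\epsilon.\tag{11}$$

**Step 4: total variation.** Fix $z\in\mathcal Z$ and put $F=p_z^G-p_z^{\bar G}$. By (11), for $0\le t\le\rho$,
$$|\hat F(t\omega)|=|D(tz)|\,e^{-t^2/2}\lesssim k^3L^2\epsilon.$$
For $t>\rho$ we have $|\hat F(t\omega)|\le2e^{-t^2/2}$. Plancherel's theorem in polar coordinates yields
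$$\|F\|_{L^2}^2\le(C\rho)^m\big(k^6L^4\,\mathbb E_\omega\epsilon^2+e^{-\rho^2/2}\big).$$

The balls of radius $\rho$ around the at most $k$ means of $p_z^G$ miss mass at most $2^{m/2}e^{-\rho^2/4}$. Since $F_+\le p_z^G$, Cauchy–Schwarz on their union gives
$$\|F\|_{L^1}=2\int F_+\le2\sqrt{k(2\rho)^m}\,\|F\|_{L^2}+2^{1+m/2}e^{-\rho^2/4}.$$

Finally, (7) implies $\mathbb E_\omega\epsilon^2\lesssim k^2dJ\,\mathbb E\,\mathsf T_{\hat z}(G,\bar G)^2+e^{-2\rho^2}$. Substitute $L=\tilde O(d^2)$ and $e^{-\rho^2/2}\le n^{-2}$. ∎

## C Proof of Lemma 4.2

Let $\sigma=\sum_{l=1}^rc_l\delta_{\mu_l}$ be the difference of the two laws of $Wz$. Here the $\mu_l$ are distinct, $r\le2k$ and $\sum_l|c_l|\le2$. Write $\mathsf T=\mathsf T_z(G,G')$, and define
$$Q_s(\sigma)=\sum_{l,l'}c_l\overline{c_{l'}}\,e^{-s|\mu_l-\mu_{l'}|^2/2}.$$
Then $\mathsf M_z^2=Q_1(\sigma)$ and $\mathsf M_{z/4}^2=Q_{1/16}(\sigma)$. Below, $g\sim N(0,I_m)$, and $\|\cdot\|_p$ is the $L^p$ norm over $g$.

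**Step 1: changing the bandwidth.** For unit vectors $a_l\in\mathbb R^r$ and any coefficients $x_l$, comparing the Frobenius norm with the trace gives
$$\Big\|\sum_lx_la_la_l^\top\Big\|_F^2\ge\frac1r\Big|\sum_lx_l\Big|^2.$$
So $A\circ A\succeq\mathbf 1\mathbf 1^\top/r$ for every real $r\times r$ correlation matrix $A$ (Vybíral 2020). Every Gaussian kernel matrix has the form $A\circ A$. The Schur product theorem then gives, for any coefficients,
$$Q_{s'}\le r\,Q_s\qquad(0\le s'\le s).\tag{12}$$

The map $s\mapsto Q_s(\sigma)$ is holomorphic and bounded by $4$ on $\operatorname{Re}s>0$. For fixed $s_1,s_2>0$, apply the two-constants theorem with the interval $[s_1/2,s_1]$. By (12),
$$Q_{s_2}(\sigma)\le C\big(rQ_{s_1}(\sigma)\big)^c,\tag{13}$$
with constants depending only on $s_1$ and $s_2$.

**Step 2: bounding total variation.** Fix $j$ and put $\nu_l=\mu_l-\mu_j$. The point $\mu_j+g$ lies in the Voronoi cell of $\mu_j$ on the event
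$$V_j=\{\langle g,\nu_l\rangle\le|\nu_l|^2/2\text{ for all }l\}.$$
Define $\Psi_j(a)=\sum_lc_l\,e^{\langle g,\nu_l\rangle-a|\nu_l|^2}$. Splitting the $L^1$ integral over the cells gives
$$\mathsf T=\sum_j\|\Psi_j(1/2)\mathbf 1_{V_j}\|_1.$$

On $V_j$ we have $e^{\langle g,\nu_l\rangle}\le e^{|\nu_l|^2/4}e^{\langle g,\nu_l\rangle/2}$, and the right side has mean $e^{3|\nu_l|^2/8}$. Hence $\|\Psi_j(a)\mathbf 1_{V_j}\|_1\le2$ on the half-plane $\operatorname{Re}a>3/8$.

For $a\in[1,3/2]$, put $\tilde c_l=c_le^{-(a-1/2)|\nu_l|^2}$. Then
$$\|\Psi_j(a)\|_2^2=\sum_{l,l'}\tilde c_l\tilde c_{l'}e^{\langle\nu_l,\nu_{l'}\rangle}\le\sum_{l,l'}\tilde c_l\tilde c_{l'}e^{(2a-1)\langle\nu_l,\nu_{l'}\rangle}=Q_{2a-1}(\sigma)\le rQ_2(\sigma).$$
The first inequality holds term by term in the exponential series, since every entrywise power of a Gram matrix is positive semidefinite.

The two-constants theorem at $a=1/2$ now gives $\mathsf T\le Cr\,(rQ_2(\sigma))^c$. Together with (13) for $(s_1,s_2)=(1/16,2)$, this proves the first claim.

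**Step 3: bounding the kernel discrepancy.** We first localize $\sigma$. If $y\sim N(\mu,I)$ and $g'$ is an independent standard Gaussian, then $y+g'$ and $y-g'$ are independent with law $N(\mu,2I)$.

Let $\chi_{jl}$ be the mass that $N(\mu_l,2I)$ gives to the Voronoi cell of $\mu_j$. Then $\sum_j\chi_{jl}=1$ and $\chi_{jl}\le e^{-|\nu_l|^2/16}$. Thus $\sigma=\sum_j\sigma_j$, where
$$\sigma_j=\sum_lc_l\chi_{jl}\delta_{\mu_l}.$$
Restrict the first copy to the $j$-th cell and integrate it out. By data processing, $\sigma_j*N(0,2I)$ has $L^1$ norm at most $\mathsf T$. The same holds for $\sigma_j*N(0,I/s)$ when $0<s\le1/2$. Equivalently,
$$X_s=\sum_lc_l\chi_{jl}\,e^{\sqrt s\langle g,\nu_l\rangle-s|\nu_l|^2/2}\quad\text{satisfies}\quad\|X_s\|_1\le\mathsf T.$$

The $l$-th exponential has $L^3$ norm $e^{s|\nu_l|^2}$, so $\|X_s\|_3\le2$ for $s\le1/16$. Cauchy–Schwarz then gives $\|X_s\|_2^2\le\sqrt{8\mathsf T}$.

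Put $\sigma_{j,s}=\sum_lc_l\chi_{jl}e^{s|\nu_l|^2/2}\delta_{\mu_l}$. A direct computation gives $\|X_s\|_2^2=Q_s(\sigma_{j,s})$. By (12),
$$Q_{1/32}(\sigma_{j,s})\le r\sqrt{8\mathsf T}\qquad(1/32\le s\le1/16).$$
The map $s\mapsto\sigma_{j,s}$ is holomorphic, and its norm $Q_{1/32}^{1/2}$ is at most $2$ on $\operatorname{Re}s<1/8$. Apply the two-constants theorem at $s=0$ and sum over $j$:
$$Q_{1/32}(\sigma)^{1/2}\le Cr\big(r\sqrt{\mathsf T}\big)^c.$$
Now (13) with $(s_1,s_2)=(1/32,1)$ proves the second claim. Since $\mathsf T\le2$ and $Q_s(\sigma)\le4$, the two claims hold with a common exponent $c_0$. ∎

## D Proof of Lemma 4.3

Draw $\omega\sim N(0,I_m)$ independently of everything else. For the analysis, take $w\equiv1$ and choose anchors of maximum volume in the pool $\mathcal P$. The anchors depend on $\omega$, but the coreset $\Xi(\mathcal P)$ does not.

Call a point *bad* if adding it to the pool increases $q$, or leaves $q$ unchanged and increases the maximum volume. A point that is not bad is spanned.

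Among $N+1$ points, any point that is bad for the other $N$ belongs to every maximum-volume anchor set of all $N+1$. So at most $k+1$ points have this property. By exchangeability, a fresh draw from the pool distribution is bad with probability at most $(k+1)/N$.

Let $\alpha$ be the rounding of $Z/4$. A uniformly random vertex of its canonical path is such a fresh draw. Hence the whole path is spanned except with probability $L(k+1)/N$.

Condition (4) holds with $\epsilon=\max_{\xi\in\Xi(\mathcal P)}|D(\xi)|\le2$. When the path is spanned, Lemma B.1 and (5) give
$$|D(\alpha)|\le|[P_\alpha,e_0]|+\|R_\alpha\|_G+\|R_\alpha\|_{\bar G}\lesssim kL\sqrt\epsilon.$$
Otherwise we use $|D(\alpha)|\le2$. Since the coreset is independent of $\omega$,
$$(\mathbb E\epsilon)^2\le\mathbb E\sum_{\xi\in\Xi(\mathcal P)}|D(\xi)|^2\lesssim N^2dJ\;\mathbb E\,\mathsf M_{\hat z}(G,\bar G)^2.$$
The map $z\mapsto\mathsf M_z(G,\bar G)$ is $2B$-Lipschitz, so rounding changes it by at most $2B2^{-J}\le2/N$. Altogether,
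$$\mathbb E\,\mathsf M_{Z/4}(G,\bar G)^2\lesssim k^2L^2N\sqrt{dJ\;\mathbb E\,\mathsf M_{\hat z}(G,\bar G)^2}+\frac{kL}{N}.\tag{14}$$

The argument did not use the dependence between $G$ and $Z$, so (14) also holds with $G'$ in place of $G$. By the triangle inequality, its right side bounds $\mathbb E\,\mathsf M_{Z/4}(G,G')^2$ up to a constant.

The quantity $\mathsf M_z(G,G')$ is a Hilbert norm of a linear function of $G-G'$. Lemma 4.2 and Jensen's inequality therefore give
$$\mathbb E\,\mathsf M_{\hat z}(G,\bar G)^2=\tfrac12\,\mathbb E\,\mathsf M_{\hat z}(G,G')^2\le Ck^C(4\iota)^{c_0/2},$$
$$\mathbb E\,\mathsf T_Z(G,G')\le Ck^C\big(\mathbb E\,\mathsf M_{Z/4}(G,G')^2\big)^{c_0}.$$
Combining these two bounds with (14) proves the lemma. ∎

## E Proof of Theorem 4.4

We bound the information in the probes by a covering argument (Yang and Barron 1999).

Cover $\mathcal W$ to accuracy $n^{-1/2}$ in the norm $\sup_{z\in\mathcal Z}|Wz|$, using at most $(1+2B\sqrt n)^{md}$ points. Given $G\in\mathcal G_k$, move each atom to the cover. Replace each weight $\lambda_j$ by a weight $\lambda_j'$ proportional to $\lceil kn\lambda_j\rceil$, so that $\lambda_j'\ge\lambda_j/(1+1/n)$. By data processing, the resulting model $G^\circ$ satisfies
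$$\mathrm{KL}(p_z^G\,\|\,p_z^{G^\circ})\le\frac1n+\frac1{2n}\qquad(z\in\mathcal Z).$$
These models form a net of size at most $(1+2B\sqrt n)^{kmd}(1+kn)^k$.

Let $\mathbb P_G$ be the law of the $n$ probes and their outcomes under $G$. Let $\mathbb Q$ be the uniform mixture of these laws over the net. The chain rule gives
$$\mathrm{KL}(\mathbb P_G\,\|\,\mathbb Q)\le I:=kmd\log(1+2B\sqrt n)+k\log(1+kn)+2.\tag{15}$$
For any prior, the mutual information between $G^*$ and the dictionary is at most $\mathbb E\,\mathrm{KL}(\mathbb P_{G^*}\|\mathbb Q)\le I$. It also equals $\sum_t\mathbb E\,\mathrm{KL}(p_{z_t}^{G^*}\|p_{z_t}^{\bar G_t})$. Pinsker's inequality yields
$$\sum_{t=1}^n\mathbb E\,\mathsf T_{z_t}(G^*,\bar G_t)^2\le2I.\tag{16}$$

**Part (a).** By (2) and the triangle inequality, $\delta_t\le H^2\,\mathbb E\sup_z\mathsf T_z(G^*,\bar G_t)$. Lemma 4.1, Cauchy–Schwarz and (16) give
$$\frac1n\sum_t\delta_t\le\tilde O\Big(H^2\sqrt{d^9k^9I/n}\Big)=\tilde O\big(H^2d^5k^5/\sqrt n\big).$$
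Insert this in (3). For the optimized bound, take $n=\lceil(Hd^5k^5K)^{2/3}\rceil$. If this exceeds $K$, the claim follows from $\mathrm{BR}_K\le HK$.

**Part (b).** Apply Lemma 4.3 conditionally on $\mathcal D_t$. Its bound is concave in $\iota$, so (2), (16) and Jensen's inequality give
$$\frac1n\sum_t\delta_t\le\tilde O\big(H^2(dk)^C\big)\big(N(2I/n)^{c_0/4}+1/N\big)^{c_0}=\tilde O\big(H^2(dkm)^Cn^{-c_0^2/8}\big).$$
Insert this in (3). ∎

For Remark 2, the uniform prior on the net makes $\mathbb Q$ the algorithm's predictive law. Then (15) gives (16) for each fixed $G^*$. The policy $\pi_{\bar G_t}$ has suboptimality at most $H^2\sup_z\mathsf T_z(G^*,\bar G_t)$, and the proof of part (a) applies.

## F Proofs of Lemma 5.0 and Theorem 5.1

*Proof of Lemma 5.0.* We first construct a signed solution, and then remove the signs.

**Step 1: signed lines.** This is a pigeonhole argument of the kind used in discrete tomography (Alpers and Larman 2015). Choose an integer $A=O(p\log p)$ with $A>2p\log_2(A+1)$. Consider the $A^2p$ lines $t\mapsto at+b$ with integers $1\le a\le A$ and $1\le b\le Ap$.

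For a set of lines, record how many take the value $y$ at $t$, for each $t\in\{0,\dots,p-1\}$ and $y\in\{1,\dots,2Ap\}$. There are at most $(A+1)^{2Ap^2}<2^{A^2p}$ records. So two distinct sets $U^+,U^-$ have the same record, and in particular the same size. The signed measure
$$\sigma_t=\sum_{(a,b)\in U^+}\delta_{at+b}-\sum_{(a,b)\in U^-}\delta_{at+b}$$
vanishes for $t=0,\dots,p-1$.

Its generating polynomial is $\sum_{a=1}^AX^{at}F_a(X)$, where the $F_a$ are not all zero. The Vandermonde matrix in $X,X^2,\dots,X^A$ is invertible over $\mathbb Q(X)$. Hence $\sigma_t$ cannot vanish for all $t=0,\dots,A-1$.

Let $t^*\in[p,A-1]$ be the first nonnegative integer with $\sigma_{t^*}\ne0$. Replace each intercept $b$ by $b+a(t^*-p)$. After this shift,
$$\sigma_0=\dots=\sigma_{p-1}=0,\qquad\sigma_p\ne0.$$

**Step 2: removing the signs.** For $x\in\{0,1\}^p$, put $S_i=x_1+\dots+x_i$ with $S_0=0$, and define the affine forms
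$$h_i(x)=S_{i-1}+(1-x_i)(p-i+1),\qquad i=1,\dots,p.$$
We claim that $h_1(x),\dots,h_p(x)$ list each element of $\{0,\dots,p\}\setminus\{S_p\}$ exactly once.

By induction, before step $i$ the unused values are the integers in $[S_{i-1},\,S_{i-1}+p-i+1]$. The form $h_i$ removes the left endpoint if $x_i=1$, and the right endpoint if $x_i=0$. After step $p$, only $S_p$ remains, which proves the claim.

Now take the form $aS_p+b$ for each $(a,b)\in U^+$, and the $p$ forms $ah_i+b$ for each $(a,b)\in U^-$. The counting measure of their values at $x$ is
$$\sigma_{S_p}+\sum_{(a,b)\in U^-}\sum_{v=0}^p\delta_{av+b}.$$
The second term does not depend on $x$, and the first is nonzero exactly at $x=\mathbf 1$. There are at most $(p+1)A^2p$ forms, each with coefficient sum $O(A^2)$ in absolute value. ∎

*Proof of Theorem 5.1.* Put $p=d-1$, and let $\ell_1,\dots,\ell_{k_0}$ be the forms of Lemma 5.0. Their two multisets of values are distinct and have the same size. So some integer $y^*$ occurs more often at $\mathbf 1$ than at the other vertices.

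Choose $\lambda=O(\sqrt{\log k_0})$ such that a standard Gaussian satisfies $\Pr(|g|\ge\lambda/2)\le1/(4k_0)$. Let $E=\{y:|y-\lambda y^*|<\lambda/2\}$.

Write actions as $a=(a_0,\dots,a_p)$. For $v\in\{\pm1\}^p$, obtain a linear map $W_j^v$ from $\lambda\ell_j$ by substituting $a_0$ for the constant $1$ and $(a_0+v_ia_i)/2$ for $x_i$. Then $|W_j^va|\le B\|a\|_\infty$ for an integer $B=\tilde O(d^2)$. Let $G^v$ be uniform over these $k_0$ maps.

Call the actions $(1,v')$ with $v'\in\{\pm1\}^p$ *corners*. Under $G^v$, the corner $(1,v)$ has an outcome law $P_1$, and every other corner has an outcome law $P_0$. Neither law depends on $v$. By the choice of $\lambda$,
$$\Delta:=P_1(E)-P_0(E)\ge\frac1{2k_0}.$$
Define the reward
$$r(s,a,s')=\tfrac23\,\mathbf 1\{a\text{ is a corner}\}+\tfrac13\,\mathbf 1\{s'\in E\},$$
and set $k=k_0+d(2B+1)=\tilde O(d^4)$.

**Part (a).** Let $v$ be uniform. Until the algorithm plays $(1,v)$, couple it with a run in which every corner has law $P_0$. That run is independent of $v$, so it plays $(1,v)$ with probability at most $K/2^p\le1/2$. Each wrong corner costs $\Delta/3$. Hence $\mathrm{BR}_K\ge K\Delta/6\ge K/(12k)$.

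**Part (b).** Under any transition model, a corner earns at least $2/3$, and any other action earns at most $1/3$. The algorithm therefore plays only corners, and part (a) applies.

**Part (c).** Let $G^{\rm bg}$ be uniform over the $d(2B+1)$ maps $a\mapsto ja_i$, where $0\le i\le p$ and $j$ is an integer with $|j|\le B$. Write $b_a$ for its outcome density at $a$. Set
$$n=\lceil K^{2/3}\rceil,\qquad\varepsilon=(96kn)^{-1/2}.$$
Use the uniform prior over the models $(1-\varepsilon)G^{\rm bg}+\varepsilon G^v$, which lie in $\mathcal G_k$.

The density $b_a$ is the same at all corners. So a wrong corner costs $\varepsilon\Delta/3$, and a non-corner costs at least $1/3$.

Every mean $W_j^va$ is within $1/2$ of a mean of $b_a$, as one sees from a coordinate with $|a_i|=\|a\|_\infty$. Unit Gaussian densities with means $\mu,\mu'$ satisfy $\int\varphi_\mu^2/\varphi_{\mu'}=e^{(\mu-\mu')^2}$. By convexity, $\int P^2/b_a\le e^{1/4}k$ whenever $P$ is $b_a$ or one of the densities $p_a^{G^v}$. For any two such densities $P,P'$,
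$$\mathrm{KL}\big((1-\varepsilon)b_a+\varepsilon P\,\big\|\,(1-\varepsilon)b_a+\varepsilon P'\big)\le\frac{\varepsilon^2}{1-\varepsilon}\int\frac{(P-P')^2}{b_a}\le6k\varepsilon^2.\tag{17}$$

Define a reference environment with outcome law $(1-\varepsilon)b_a+\varepsilon P_0$ at corners and $b_a$ elsewhere. It differs from model $v$ only at non-corners and at $(1,v)$.

Let $\mathcal H_v$ be the event that the algorithm plays fewer than $n$ non-corners and plays $(1,v)$ more than $K/2$ times. These events are disjoint. Their probabilities do not change if we force the algorithm to play only corners after its $n$-th non-corner.

For this modified algorithm, the chain rule and (17) bound the divergence from the reference environment to model $v$, averaged over $v$, by
$$6k\varepsilon^2\,(n+K/2^p)\le12k\varepsilon^2n=\tfrac18.$$
By Pinsker's and Jensen's inequalities, the average probability of $\mathcal H_v$ under model $v$ is at most $2^{-p}+1/4\le1/2$.

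Outside $\mathcal H_v$, the original algorithm incurs regret at least $\min\{n/3,\,K\varepsilon\Delta/6\}$. Therefore
$$\mathrm{BR}_K\ge\tfrac12\min\{n/3,\ K\varepsilon\Delta/6\}\ge c\,K^{2/3}/k^{3/2}.\qquad∎$$
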